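# Sample Complexity of Overcomplete Sparse ICA beyond the Decoding Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to learn a random overcomplete dictionary when individual samples are too dense or too noisy to be decoded. The dictionary has $k=\mathrm{poly}(d)$ unit columns in $\mathbb R^d$. A sample activates $s=O(d)$ columns on average, with $s/k$ polynomially small, and carries Gaussian noise of variance $\zeta^2>0$ per coordinate. For Gaussian coefficients, the sample complexity is

$$\tilde\Theta\Big(d\,(k/s)^{1+\min\{v,1\}}\Big),\qquad v=\frac sd+\zeta^2 .$$

Thus sparsity and noise enter the exponent. For bounded coefficients the exponent is always $2$. For Gaussian coefficients and $v<1$ we also find the leading constant of the optimal risk. The lower bound rests on an asymptotically exact formula for the Fisher information of one column. The upper bound uses a nonlinear power update, which is efficient in the semi-supervised setting. In the unsupervised setting it is initialized by exhaustive search.

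## 1 Introduction

Sparse ICA, or dictionary learning with independent coefficients, represents each observation as a combination of a small fraction of many hidden components. Most guarantees for it follow one of two routes. The first finds the active components of each sample and then regresses. The second ignores individual samples and decomposes a cumulant tensor.

Anandkumar, Ge and Janzamin (2014) took the second route. They proved that $\tilde O(\max\{sk,\,s^2k^2/d^3\})$ noiseless samples suffice, given a rough initialization and $k=o(d^2)$. They read this bound as an interpolation between mixture models ($s=1$) and dense ICA ($s=k$).

Their bound describes one algorithm. We ask about the model itself: **where does sparse ICA stop behaving like a mixture and start behaving like ICA, and what is the sample complexity in between?**

The two ends are easy to describe. Let $\theta=s/k$, and keep the noise level constant. If the coefficients of every sample were revealed, as the labels of a well-separated mixture effectively are, about $d/\theta$ samples would be needed. A column contributes only about $\theta$ to a cumulant, so cumulants suggest $d/\theta^2$. We show that for Gaussian coefficients every exponent between $1$ and $2$ occurs, and that the passage is complete by $s=d$.

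### 1.1 Summary of results

Let $H$ be distributed as one hidden coefficient, and let $G$ be an independent standard Gaussian. The results are expressed through one number,

$$J=\mathbb E\big[\,\mathbb E[H\mid H+\sqrt v\,G]^2\,\big].$$

For any symmetric subgaussian coefficient law, we prove that every estimator has mean squared error at least $(1-o(1))\,dv/(nJ)$ per column. Given a warm start, an efficient algorithm attains this bound up to a constant factor. The factor is $1+o(1)$ whenever $J\gg\theta^2$. The number of columns may be any polynomial in $d$.

For Gaussian coefficients $J=\tilde\Theta(\theta^{1+\min\{v,1\}})$, and for bounded coefficients $J=\Theta(\theta^2)$. In both cases the warm start can be computed from $\tilde O(d/J)$ unlabeled samples, which settles the sample complexity. In particular, Gaussian coefficients are polynomially easier than random signs when $v<1$.

For example, take Gaussian coefficients with $k=d^{3/2}$, $s\asymp d$ and $v=1/2$. The tensor bound above is $d^{5/2}$, and the lower bound of Jung, Eldar and Görtz (2016) is $d^{3/2}$. The answer is $d^{7/4}$, up to logarithms.

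There are three limitations.

- The lower bound needs a fixed $\zeta>0$, however small. The upper bounds also allow $\zeta=0$.
- The unsupervised initialization takes exponential time.
- When $J\asymp\theta^2$, we determine the risk only up to a constant factor.

**Overview of techniques:** Earlier lower bounds reveal the coefficients or their support. Here that loses the polynomial factor $\theta/J$, so we work with the posterior distribution of the coefficients. A second moment argument fixes the overlap of two posterior samples. Removing one column then shows that the other columns act on it as Gaussian noise. The error must be small relative to $J$, although $J$ may come entirely from polynomially rare events.

For the upper bound, we replace the monomial in the tensor power update by a scalar posterior mean. We subtract a polynomial, fitted to the data, that cancels the interference of the other columns to high order. This removes the approximation error of the power update without any joint optimization.

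### 1.2 Related work

**Learning overcomplete dictionaries:** Arora, Ge and Moitra (2014) handle sparsity up to about $\sqrt d$, and Novikov and White (2023) reach $d/\mathrm{polylog}(d)$. Both recover the supports of the samples. Barak, Kelner and Steurer (2015) and Ma, Shi and Steurer (2016) use moments and sum-of-squares relaxations. These works give global algorithms, and do not identify the optimal number of samples in our regime.

**Statistical limits:** In our normalization, the lower bound of Jung, Eldar and Görtz (2016) is of order $d\zeta^2/(n\theta)$ per column. Ours is polynomially larger, and it is attained. Peng (2026) finds minimax rates for Bernoulli–Gaussian dictionaries with $d$ and $k$ fixed. Auddy and Yuan (2023) treat square ICA. For $k$ and $s$ proportional to $d$, scalar channels appear in the non-rigorous replica analysis of Kabashima et al. (2016).

**Sparse regression and sparse mixtures:** Reeves, Xu and Zadik (2019) use a conditional second moment to show that an undersampled sparse vector cannot be estimated at all. We need the exact size of the vanishing part that can be estimated. The scalar exponent $1+\min\{v,1\}$ corresponds to a detection boundary for heteroscedastic mixtures (Cai, Jeng and Jin, 2011). Our contribution is to prove that this scalar problem governs dictionary learning.

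**Borrowed tools:** We use the cavity method (Talagrand, 2011), the van Trees argument (Gill and Levit, 1995) and Lindeberg replacement. The linear part of our polynomial correction is the correction in FastICA (Hyvärinen, 1999).

### 1.3 Notations and preliminaries

Limits are as $d\to\infty$, and $L=\log d$. Positive constants $c,C$ depend only on the fixed parameters of the model, and may change between lines. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $L$. A quantity is *negligible* if it is $d^{-\omega(1)}$, and *w.h.p.* means outside an event of negligible probability.

The density of $N(0,v)$ is $\phi_v$, and $\kappa_r$ denotes the $r$-th cumulant. We write $\operatorname{dist}(u,a)$ for the sine of the angle between two vectors. This is a metric on lines.

## 2 Sparse ICA and Its Scalar Channel

### 2.1 Sparse ICA model

We observe $n$ independent samples of

$$x=Ah+z,\qquad h_j=b_jg_j,\qquad z\sim N(0,\zeta^2I_d).$$

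The columns $a_1,\dots,a_k$ are drawn once, independently and uniformly from the unit sphere. The variables $b_j\sim\mathrm{Bernoulli}(\theta)$, $g_j\sim\nu$ and $z$ are independent. The law $\nu$ is symmetric and subgaussian with variance one. Only $A$ is unknown.

Throughout, $\nu$, $\zeta\ge0$ and an arbitrary positive integer $K$ are fixed, and

$$d\le k\le d^K,\quad n\le d^K,\quad s=\theta k\ge1,\quad \theta\le d^{-1/K},\quad v:=\zeta^2+\frac sd\to v_\infty\in(0,\infty).$$

The *risk* of an estimator is

$$\mathbb E\min_\sigma\frac1k\sum_j\operatorname{dist}^2(\hat a_{\sigma(j)},a_j),$$

where $\sigma$ ranges over permutations. An *$\eta$-warm start* is a list of unit vectors with $\operatorname{dist}(u_j,a_j)\le\eta$ for all $j$, independent of the samples given $A$.

We call $A$ *regular* if

$$\max_{j\ne l}|\langle a_j,a_l\rangle|\le L/\sqrt d,\qquad \|AA^\top-(k/d)I\|\le C_0\sqrt{k/d}.$$

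For a suitable absolute constant $C_0$, this holds w.h.p. (Vershynin, 2018, Theorems 3.4.6 and 4.6.1).

### 2.2 Scalar channel

Let $H=bg$ have the law of $h_1$, and let $Y=H+\sqrt vG$. Define

$$\psi(y)=\mathbb E[H\mid Y=y],\qquad p(y)=\Pr[b=1\mid Y=y],\qquad J=\mathbb E\psi(Y)^2 .$$

With $m_r=\mathbb Eg^r$, put

$$S_q=\sum_{r=0}^q\frac{m_{r+1}^2}{r!\,v^r},\qquad J_q=J-\theta^2S_q .$$

**Truncation.** Except in explicit Gaussian computations, we replace $\nu$ by its conditioning on $[-L,L]$, and define $\psi$ and $p$ from this law. The law of the data changes negligibly in total variation, and each $m_r$ changes negligibly. The same is true of

$$J=\sup_f\mathbb E[2Hf(Y)-f(Y)^2].$$

Indeed, the truncated optimizer is bounded by $L$, the untruncated one has bounded fourth moment, and Cauchy–Schwarz applies. Hence the learning guarantees below hold for the original model.

**Lemma 1 (Size of $J$).**

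1. *For every fixed $q$, we have $c\theta^2\le J\le\theta^{1+c}$ and $cJ\le J_q\le J$.*
2. *If the original law $\nu$ has bounded support, then $J\le C\theta^2$.*
3. *If $\nu$ is Gaussian and $\gamma=1+\min\{v,1\}$, then $c\theta^\gamma\le J\le CL^{3/2}\theta^\gamma$. If also $v_\infty<1$, then*

$$J=(1+o(1))\,\frac{2\sqrt{\pi v}}{\sin\pi v}\Big(\frac v{1+v}\Big)^{1+v/2}\theta^{1+v}\sqrt{\log(1/\theta)} .$$

The proof is in Appendix A.3.

## 3 Fisher Information of a Column

Let $f_A$ be the density of one sample given $A$.

**Theorem 1 (Reduction to the scalar channel).** *Suppose $\zeta>0$. With expectations over both $A$ and $x$,*

$$\mathbb E\big(\mathbb E[h_1\mid x,A]-\psi(\langle a_1,x\rangle)\big)^2\le d^{-c}J,\qquad \mathbb E\big[\mathbb E[h_1\mid x,A]^2\big]=(1+o(1))J,$$

*and*

$$\mathbb E\|\nabla_{a_1}\log f_A(x)\|^2=(1+o(1))\frac{dJ}v .$$

The proof is in Appendix C.

**Remark 1 (Samples cannot be decoded).** Even when $A$ is known, the best estimate of $h$ explains only a fraction $(1+o(1))J/\theta\le d^{-c}$ of its energy. This fraction determines the cost of learning $A$.

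**Proof ideas:** The score equals $\mathbb E[h_1z\mid x,A]/\zeta^2$. Its squared norm is therefore an average of $h_1h_1'\langle z,z'\rangle/\zeta^4$ over two posterior samples. We show that $\langle z,z'\rangle$ concentrates at $d\zeta^4/v$. The same concentration, with $a_1$ removed, identifies the likelihood ratio of $h_1=t$ against $h_1=0$. This ratio is exactly one at $t=0$, which lets us bound the error in terms of $J$.

## 4 Learning Algorithm

Fix $q=8K$. Every step uses a fresh batch of samples $x^i$, shared by all columns. For the current unit vector $u$, write $y_i=\langle u,x^i\rangle$. Every batch has size $\lfloor n/L\rfloor$ except the last, which contains the remaining $(1-o(1))n$ samples. The constants $C_1$ and then $C_2$ below are chosen sufficiently large.

**Algorithm 1 (Corrected posterior-mean updates).** For each initial vector $u$, repeat the following $\lceil\log_2L\rceil+1$ times.

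1. Find the polynomial $\hat P$ of degree at most $q$ such that $\sum_i(\psi-\hat P)^{(r)}(y_i)=0$ for $r=0,\dots,q$.
2. Replace $u$ by the normalization of $\sum_i(\psi-\hat P)(y_i)\,x^i$.

The system in step 1 is triangular with nonzero diagonal. The total cost is $O(ndk)$ arithmetic operations and $O(nk)$ evaluations of $\psi$ and its derivatives.

The next two procedures supply initial vectors. For $\eta\le1/2$, define $\tau=\tau_\eta>0$ and $T$ by

$$\frac{\tau^2}2\Big(\frac1{v+\eta^2}-\frac1{v+1-\eta^2}\Big)=\log\frac1\theta,\qquad T(V)=\Pr\big[\sqrt V|G|>\tau\big].\tag{1}$$

**Procedure 2 (Soft-threshold step, Gaussian $\nu$).** Let $\rho(y)=\operatorname{sign}(y)(|y|-\tau_\eta)_+$. Replace each vector $u$ of an $\eta$-warm start by the normalization of

$$\sum_i\big(\rho(y_i)x^i-v\rho'(y_i)u\big).$$

**Procedure 3 (Initialization by search).**

- *Gaussian $\nu$ with $v<1$.* Set $\eta^2=(\log L)/L$. Accept a point of a $1/L$-net of the sphere if the fraction of samples with $|y_i|>\tau_\eta$ is at least $\theta T(v+1)/2$.
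- *Otherwise.* Set $\eta=L^{-C_1}$. At each point of a $1/d$-net, estimate $\kappa_q(\langle u,x\rangle)/\kappa_q(H)$ from the empirical moments of $y_i\mathbf 1\{|y_i|\le L^3\}$. Accept if the estimate is at least $1-\eta^2/2$.

Keep a maximal set of accepted points with pairwise $\operatorname{dist}$ at least $1/2$. In the first case, then apply Procedure 2.

## 5 Learning Sparse ICA

### 5.1 Lower bound

**Theorem 2 (Lower bound for all estimators).** *Suppose $\zeta>0$. If $nJ/d\to\infty$, every estimator has risk at least*

$$(1-o(1))\frac{dv}{nJ}.$$

*For any $\eta\le1$ with $nJ\eta^2/d\to\infty$, this remains true when the estimator also receives a suitable random list that is w.h.p. an $\eta$-warm start. Without a warm start, the risk can tend to zero only if $nJ/d\to\infty$.*

### 5.2 Semi-supervised learning

**Conditions and settings for Theorem 3:** The dictionary is regular, an $\eta$-warm start is given, and one of the following holds.

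- (a) $\eta\le L^{-C_1}$ and $n\ge L^{C_2}d/J$. We run Algorithm 1.
- (b) $\nu$ is Gaussian, $\eta$ is at most a small constant $\eta_0$, and $n\ge L^{C_2}d\,\theta^{-1-(v+\eta^2)/(1-2\eta^2)}$. We run Procedure 2 and then Algorithm 1.

**Theorem 3 (Semi-supervised learning).** *Under these conditions, w.h.p.*

$$\max_j\operatorname{dist}^2(\hat a_j,a_j)\le(1+o(1))\frac{dv}{nJ_q}.\tag{2}$$

*The right side is $O(d/(nJ))$. It equals $(1+o(1))\,dv/(nJ)$ if $J/\theta^2\to\infty$.*

**Remark 2 (Comparison with tensor updates).** Condition (b) asks for initial vectors of constant accuracy, as in Anandkumar, Ge and Janzamin (2014). For $v\le1$ it loses only $O(\eta^2)$ in the exponent. The gain comes from using a nonpolynomial function. For a polynomial $P$ of degree at most $q$, the Hermite identities in Appendix A.3 give

$$\frac{(\mathbb E[HP(Y)])^2}{\mathbb EP(Y)^2}\le(S_q+o(1))\,\theta^2,$$

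whereas this ratio equals $J$ for $\psi$.

### 5.3 Unsupervised learning

**Conditions and settings for Theorem 4:**

- The dictionary is regular.
- $n\ge L^{C_2}d\,\theta^{-\gamma}$, where $\gamma=1+\min\{v,1\}$ for Gaussian $\nu$ and $\gamma=2$ otherwise.
- We run Procedure 3 and then Algorithm 1.

**Theorem 4 (Unsupervised learning).** *Under these conditions, (2) holds w.h.p. up to a permutation of the columns.*

Theorems 2–4 are proved in Appendix B. Together with Lemma 1, they answer our question.

**Corollary 1 (Sample complexity and optimal risk).** *Suppose $\zeta>0$. The number of unlabeled samples necessary and sufficient for vanishing risk is*

$$\tilde\Theta\big(d(k/s)^{1+\min\{v,1\}}\big)\ \text{ for Gaussian }\nu,\qquad \tilde\Theta\big(d(k/s)^2\big)\ \text{ for bounded }\nu .$$

*If $\nu$ is Gaussian, $v_\infty<1$ and $n\ge L^{C_2}d(k/s)^{1+v}$, the optimal risk is*

$$(1+o(1))\,\frac{\sqrt v\,\sin\pi v}{2\sqrt\pi}\Big(1+\frac1v\Big)^{1+v/2}\,\frac{d\,(k/s)^{1+v}}{n\sqrt{\log(k/s)}} .$$

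**Remark 3 (Minimax risk).** The upper bounds are uniform over regular dictionaries, and a random dictionary is regular w.h.p. So Corollary 1 also describes the minimax risk over that class.

# Appendix

## A Basic Tools

### A.1 Recap of standard results

**Vector concentration** (Bousquet, 2002). Let $X_1,\dots,X_N$ be i.i.d. centered vectors with $\|X_i\|\le M$ and $\|\mathbb EX_iX_i^\top\|\le\sigma^2$. Put $Z=\|\sum_iX_i\|$. With probability at least $1-e^{-t}$,

$$Z\le\mathbb EZ+\sqrt{2t(N\sigma^2+2M\,\mathbb EZ)}+Mt/3.\tag{3}$$

We use $t=L^2$. Our summands are bounded w.h.p. and have polynomially bounded moments, so truncating them first has negligible effect.

**Cumulant expansion** (Lytova and Pastur, 2009, Proposition 3.1). If $|h|\le L$ and $f$ is smooth, then

$$\Big|\mathbb E[hf(h)]-\sum_{r=0}^q\frac{\kappa_{r+1}(h)}{r!}\mathbb Ef^{(r)}(h)\Big|\le C_q\,\mathbb E|h|^{q+2}\sup_{[-L,L]}|f^{(q+1)}|.\tag{4}$$

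**The sphere.** Let $U$ be one coordinate of a uniform unit vector in $\mathbb R^m$. Its density is proportional to $(1-u^2)^{(m-3)/2}$. Its even moments are $\mathbb E(\sqrt mU)^{2i}=(2i-1)!!\prod_{l<i}(1+2l/m)^{-1}$, and summing them gives

$$\Big(1-\frac{r^4}{4m}\Big)e^{r^2/2}\le\mathbb Ee^{r\sqrt mU}\le e^{r^2/2}.\tag{5}$$

### A.2 Regular dictionaries

Fix a regular $A$ and a unit vector $u$, and put $c_l=\langle u,a_l\rangle$. Regularity gives

$$\theta\sum_lc_l^2=\frac sd+O(\sqrt\theta),\qquad\|\operatorname{Cov}(x)-vI\|=O(\sqrt\theta).\tag{6}$$

By Gershgorin's theorem, the $\lfloor d^{1/3}\rfloor$ largest values of $c_l^2$ sum to at most $1+d^{-1/7}$. Every other value is therefore at most $2d^{-1/3}$. Splitting sums accordingly, and using $q=8K$, we get

$$\sum_l|c_l|^q\le\max_lc_l^2+d^{-c},\qquad\theta\sum_l|c_l|^3\le d^{-c}.\tag{7}$$

Also, w.h.p.,

$$|\langle u,x\rangle|\le L^3,\qquad\|x\|^2=dv+\tilde O(\sqrt d).\tag{8}$$

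The first bound is Bernstein's inequality, which also gives $\|h\|^2=s+\tilde O(\sqrt d)$. Given the magnitudes $|h_l|$, the difference $\|Ah\|^2-\|h\|^2$ is a Rademacher quadratic form of Frobenius norm at most $L\|h\|^2/\sqrt d$. The Hanson–Wright inequality and Gaussian concentration for $z$ give the second bound.

### A.3 The scalar channel

Write

$$\lambda_t(y)=e^{ty/v-t^2/(2v)},\qquad\ell=\int\lambda_t\,d\nu(t),\qquad\lambda=1-\theta+\theta\ell .$$

Then $Y$ has density $\lambda\phi_v$, while $\psi=v(\log\lambda)'$ and $p=\theta\ell/\lambda=1-(1-\theta)/\lambda$. For $r\ge1$ we have $|\lambda^{(r)}|\le(L/v)^rp\lambda$. Differentiation now gives, for fixed $r\ge0$,

$$|\psi^{(r)}|\le CL^{r+1}p,\qquad|p^{(r)}|\le CL^rp.\tag{9}$$

Let $\mathcal H_r$ be the monic Hermite polynomials for $N(0,v)$. They are orthogonal with squared norms $r!v^r$. They satisfy $\mathcal H_r'=r\mathcal H_{r-1}$ and $\mathbb E\mathcal H_r(t+\sqrt vG)=t^r$. Define

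$$P_*=\theta\sum_{r\le q}\frac{m_{r+1}}{r!\,v^r}\mathcal H_r .$$

Then $\mathbb E[\psi(Y)P_*(Y)]=\mathbb E[HP_*(Y)]=\theta^2S_q$, and $\mathbb EP_*(Y)^2=\theta^2(S_q+O(\theta))$. Hence

$$\mathbb E[H(\psi-P_*)(Y)]=J_q,\qquad\mathbb E(\psi-P_*)(Y)^2=J_q+O(\theta^3).\tag{10}$$

**Proof of Lemma 1:** Use (10) with $q+2$ in place of $q$. Nonnegativity gives $J\ge\theta^2(S_{q+2}-o(1))$. Even moments are positive, so $S_{q+2}-S_q\ge c$. This proves $J\ge c\theta^2$ and $J_q\ge cJ$.

Since $\ell(y)\le e^{y^2/(2v)}$, we have $p(y)\le2\sqrt\theta$ when $y^2\le v\log(1/\theta)$. Subgaussianity then gives

$$J\le L^2\,\mathbb Ep(Y)^2=L^2\theta\,\mathbb E[p(Y)\mid b=1]\le\theta^{1+c}.$$

For part 2, let $g'$ be an independent copy of $g$. Then

$$J=\int\frac{(\theta v\ell')^2}\lambda\,\phi_v\le\frac{\theta^2}{1-\theta}\,\mathbb E\big[gg'e^{gg'/v}\big]\le C\theta^2 .$$

For part 3, put $w_0=\theta\sqrt{v/(1+v)}$ and $w=\theta\ell(y)=w_0e^{y^2/(2v(1+v))}$. Here $\psi(y)=yp(y)/(1+v)$. Changing variables gives

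$$J=\frac{2v\,w_0^{1+v}}{(1+v)\sqrt{2\pi v}}\int_{w_0}^\infty\sqrt{2v(1+v)\log(w/w_0)}\;\frac{w^{-v}}{1-\theta+w}\,dw .$$

The interval $[1,2]$ gives $J\ge c\theta^{1+v}$, and we already know $J\ge c\theta^2$. Splitting at $w=1$ bounds the integral by $CL^{3/2}\max\{1,\theta^{1-v}\}$.

If $v_\infty<1$, divide the integral by $\sqrt{\log(1/\theta)}$ and use dominated convergence. The stated formula follows from $\int_0^\infty w^{-v}(1+w)^{-1}dw=\pi/\sin\pi v$. $\square$

We need two more estimates:

$$\mathbb Ep(Y)^2\le CJ,\qquad\mathbb E\psi^{(r)}(Y)=\theta\big(m_{r+1}v^{-r}+o(1)\big).\tag{11}$$

For the first, $\psi/p=\mathbb E[g\mid Y=y,b=1]$ is odd, nondecreasing and at least $c$ at $y=1$. So $p\le C|\psi|$ when $|y|\ge1$. When $|y|\le1$ we have $p\le C\theta$, and $\theta^2\le CJ$.

For the second, Gaussian integration by parts gives $v^r\mathbb E\psi^{(r)}(Y)=\mathbb E[\psi(Y)\mathcal H_r(\sqrt vG)]$. Replacing $\sqrt vG$ by $Y$ matters only when $b=1$, and costs $O(\sqrt{J\theta})=o(\theta)$. Finally, $\mathbb E[\psi(Y)\mathcal H_r(Y)]=\mathbb E[H\mathcal H_r(Y)]=\theta m_{r+1}$.

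## B Proof of Learning Theorems

### B.1 Lower bound

**Proof of Theorem 2:** Choose or decrease $\eta$ so that $\eta\to0$ and $nJ\eta^2/d\to\infty$. Reveal the vectors

$$w_j=a_j+\frac{\eta}{2\sqrt d}\,G_j,$$

where the $G_j$ are independent standard Gaussian vectors. Their directions $u_j$ form an $\eta$-warm start w.h.p.

*Estimating one column.* Also reveal all columns except $a_1$. Let $\check a$ be any unit-vector estimate of $a_1$, and put $F(a)=\langle\check a,a\rangle^2$ and $R=\mathbb E[1-F(a_1)]$. On the sphere,

$$\Delta F=2-2dF,\qquad\|\nabla F\|^2=4F(1-F).$$

For fixed data, integrate $\Delta F$ by parts against the likelihood. Then average over the data and apply Cauchy–Schwarz. This gives

$$d(1-R)-1\le\sqrt{R\,\mathcal I},$$

where $\mathcal I$ is the expected squared norm of the total score. The individual scores are centered and independent given $A$. By Theorem 1,

$$\mathcal I\le(1+o(1))\frac{ndJ}v+\frac{4d^2}{\eta^2}=(1+o(1))\frac{ndJ}v .$$

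Either $R\ge dv/(nJ)$, or $R=o(1)$ and the two displays give $R\ge(1-o(1))dv/(nJ)$.

*Removing the permutation.* Given an estimator $\hat A$, let $e_j$ be its errors under the best matching. Let $\check a_j$ be its column closest to $u_j$. Work on the event that $A$ is regular and the $u_j$ form a warm start. Then $\operatorname{dist}(\check a_j,a_j)\le e_j+2\eta$.

If $\check a_j$ is the column matched to $j$, or if $e_j\ge\sqrt\eta$, this distance is at most $(1+2\sqrt\eta)e_j$. Otherwise it is at most $3\sqrt\eta$, and $\check a_j$ is matched to some $l\ne j$. Incoherence gives $e_l\ge1/2$, and each $l$ arises in this way for at most one $j$. Thus

$$\sum_j\operatorname{dist}^2(\check a_j,a_j)\le\big(1+O(\sqrt\eta)\big)\sum_je_j^2 .$$

Applying the one-column bound to each $\check a_j$ proves the risk bound.

Finally, suppose that along a subsequence $nJ/d$ is bounded and the risk is at most $r_d\to0$. We may take $r_d\ge1/d$. Supply $\lceil d/(J\sqrt{r_d})\rceil\ge n$ samples, enlarging $K$ if needed. The bound just proved gives $r_d\ge c\sqrt{r_d}$, a contradiction. $\square$

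### B.2 Analysis of Algorithm 1

**Claim 1 (One update).** *Fix a regular $A$ and a unit vector $u$ with $\operatorname{dist}(u,a_j)=\varepsilon\le L^{-C_1}$. An update with $N\ge Ld/J$ fresh samples produces $u^+$ such that, w.h.p.,*

$$\operatorname{dist}(u^+,a_j)\le(1+o(1))\sqrt{\frac{dv}{NJ_q}}+\varepsilon^2 .$$

**Proof:** By symmetry of $\nu$, we may assume $c_j>0$. Put $y=\langle u,x\rangle$ and $\delta=\varepsilon+L/\sqrt d$, so that $|c_l|\le\delta$ for $l\ne j$. Let $P$ be the polynomial of degree at most $q$ for which $\chi=\psi-P$ satisfies

$$\mathbb E\chi^{(r)}(y)=0,\qquad r=0,\dots,q.\tag{12}$$

*Step 1: comparison with the scalar channel.* Let $\mathcal E(y)=p(y)^i(1+y^2)^{q}$ with $i\in\{0,1,2\}$. By (9), $|\mathcal E^{(r)}|\le CL^r\mathcal E$. In particular, $\mathcal E(y+t)\le e^{CL|t|}\mathcal E(y)$. Suppose $|F^{(r)}|\le L^C\mathcal E$ for $r\le4$. We claim that for $|t|\le L$,

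$$\big|\mathbb E[F(y)\mid h_j=t]-\mathbb E[F(Y)\mid H=t]\big|\le L^{C'}(\delta^2+\sqrt\theta)\,\mathbb E[\mathcal E(Y)\mid H=t],\tag{13}$$

with $C'$ independent of $C_1$.

Replace the terms $c_lh_l$, $l\ne j$, one at a time by Gaussians of the same variance. The first three moments agree, and $L^2\delta\le1$. By Taylor's theorem, one replacement changes $\mathbb EF$ by at most $L^{C'}\theta c_l^4$ times the current value of $\mathbb E\mathcal E$. By (6), $\theta\sum_{l\ne j}c_l^4\le C\delta^2$. Taking $F=\mathcal E$ first shows that all intermediate values of $\mathbb E\mathcal E$ agree within a factor $1+o(1)$. The errors for a general $F$ can therefore be summed.

The resulting Gaussian has mean $t+O(L\varepsilon^2)$ and variance $v+O(\sqrt\theta)$. The derivatives of $\mathbb EF$ in the mean and the variance are $\mathbb EF'$ and $\mathbb EF''/2$. Adjusting these two parameters, again first for $F=\mathcal E$, proves (13).

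For large $C_1$, the factor $L^{C'}(\delta^2+\sqrt\theta)$ is $o(1/L)$. We also have

$$\mathbb E[p(Y)(1+Y^2)^q]=O(\theta),\qquad\mathbb E[|H|p(Y)]\le L\,\mathbb Ep(Y)^2\le CLJ .$$

The proof of (13) applies equally to the envelopes $p$ and $p^2$, without the polynomial factor. We obtain, for $r\le q$:

- $\mathbb E\psi(y)^2$ and $\mathbb E[h_j\psi(y)]$ both equal $(1+o(1))J$;
- $\mathbb E\psi^{(r)}(y)$, $\mathbb E[\psi(y)y^r]$, $\mathbb E[h_jy^r]$ and $\mathbb Ep(y)$ differ from their scalar counterparts by $o(\theta)$;
- the first $2q$ moments of $y$ differ from those of $N(0,v)$ by $o(1)$.

Since $\mathbb EP_*^{(r)}(\sqrt vG)=\theta m_{r+1}v^{-r}$, equations (11) and (12) show that the coefficients of $P-P_*$ are $o(\theta)$. By (10) and Lemma 1,

$$\mathbb E[h_j\chi(y)]=(1+o(1))J_q,\qquad\mathbb E\chi(y)^2=(1+o(1))J_q.\tag{14}$$

*Step 2: interference.* Gaussian integration by parts in $z$ gives

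$$\mathbb E[\chi(y)x]=\sum_la_l\,\mathbb E[h_l\chi(y)]+\zeta^2u\,\mathbb E\chi'(y),$$

and the last term is zero. For $l\ne j$, apply (4) to $f(t)=\mathbb E[\chi(y)\mid h_l=t]$. Every term in the cumulant sum vanishes by (12).

Also $\chi^{(q+1)}=\psi^{(q+1)}$, and changing $h_l$ changes $p(y)$ by at most a constant factor. Hence (9) gives

$$|\mathbb E[h_l\chi(y)]|\le C\theta^2L^{q+2}|c_l|^{q+1}.$$

Write $u=c_ja_j+\varepsilon e$ with $e$ a unit vector, and apply (7) to $e$. Then

$$\sum_{l\ne j}|c_l|^{q+1}\le C\varepsilon^{q+1}+Ck(L/\sqrt d)^{q+1}.$$

Since $\theta^2\le CJ_q$, the columns $l\ne j$ contribute a vector of norm $o(J_q)(\varepsilon^2+d^{-K})$.

*Step 3: sampling error.* By (8) and (14),

$$\mathbb E\|\chi(y)x\|^2=(1+o(1))\,dvJ_q .$$

In (3) we may take $\sigma^2=\tilde O(J)$ and $M=\tilde O(\sqrt d)$. As $NJ\ge d$, the empirical mean of $\chi(y)x$ is w.h.p. within $(1+o(1))\sqrt{dvJ_q/N}$ of its expectation.

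It remains to replace $P$ by $\hat P$. The coefficients of $\hat P-P$ solve a triangular system with diagonal entries $r!$, other entries $\tilde O(1)$, and right sides $N^{-1}\sum_i\chi^{(r)}(y_i)$. These summands are centered, have variance $\tilde O(J)$ by (9) and (11), and are $\tilde O(1)$ w.h.p. So the coefficients are $\tilde O(\sqrt{J/N})$.

By (3) and (6), $\|N^{-1}\sum_iy_i^rx^i\|=\tilde O(1)$. The replacement therefore costs $\tilde O(\sqrt{J/N})$, which is of lower order. Dividing all errors by the coefficient of $a_j$, given in (14), proves the claim. The term $d^{-K}$ is absorbed because $N\le d^K$. $\square$

**Proof of Theorem 3(a):** Put $\varepsilon_*^2=dv/(nJ_q)\ge d^{-K}$. For large $C_2$, we have $4\sqrt L\,\varepsilon_*\le L^{-C_1}$. In each round before the last, Claim 1 gives

$$\varepsilon_{t+1}\le\max\{4\sqrt L\,\varepsilon_*,\ 2\varepsilon_t^2\}.$$

After $\lceil\log_2L\rceil$ rounds, the error is at most $4\sqrt L\,\varepsilon_*$. The last round gives error at most $(1+o(1))\varepsilon_*+16L\varepsilon_*^2=(1+o(1))\varepsilon_*$. Take a union bound over rounds and columns. $\square$

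### B.3 Initialization

First consider untruncated Gaussian coefficients. Given the activations, $y=\langle u,x\rangle$ is centered Gaussian with variance $V=\zeta^2+\sum_lb_lc_l^2$.

Let $\Omega=\{l:c_l^2>L^{-6}\}$. By Appendix A.2, $\sum_{l\in\Omega}c_l^2\le1+d^{-1/7}$ and $|\Omega|\le2L^6$. The remaining summands are at most $L^{-6}$ and have total variance $O(L^{-6})$. Bernstein's inequality and (6) give

$$V=v+\sum_{l\in\Omega}b_lc_l^2+O(L^{-2})\quad\text{w.h.p.}\tag{15}$$

In (1) we have $\tau^2\asymp L$. Uniformly for $V$ in compact subsets of $(0,\infty)$,

$$T(V)\asymp\tau^{-1}e^{-\tau^2/(2V)},\qquad0\le(\log T)'(V)\le CL.$$

So the error in (15) changes $T(V)$ by a factor $1+o(1)$. The choice of $\tau$ gives

$$T(v+\eta^2)\asymp\theta\,T(v+1-\eta^2)\asymp L^{-1/2}\,\theta^{1+(v+\eta^2)/(1-2\eta^2)}.\tag{16}$$

Write $\beta(u)=\Pr[|y|>\tau]=\mathbb ET(V)$.

**Proof of Theorem 3(b):** Suppose $\operatorname{dist}(u,a_j)\le\eta$. Put

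$$\Delta_l=\mathbb E[T(V)\mid b_l=1]-\mathbb E[T(V)\mid b_l=0].$$

Gaussian integration by parts, conditionally on the activations, gives

$$\mathbb E[\rho(y)x-v\rho'(y)u]=\beta(u)\big(\operatorname{Cov}(x)-vI\big)u+\theta(1-\theta)\sum_lc_l\Delta_la_l .$$

The first term has norm $O(\sqrt\theta)\beta(u)$.

By (15), up to $O(L^{-2})$, we have $V\ge v+1-\eta^2$ when $b_j=1$ and $V\le v+\eta^2$ when $b_j=0$. So (16) implies $\theta\Delta_j\ge c\beta(u)$. It also shows that $\beta(u)$ is at least a constant times the right side of (16).

For $l\ne j$ we have $|c_l|\le\eta+L/\sqrt d$. The bound on $(\log T)'$ gives

$$0\le\Delta_l\le CLc_l^2\,e^{CL\eta^2}\beta(u),$$

up to a negligible term. By (7), these columns contribute at most $d^{-c}\beta(u)$ if $\eta_0$ is small enough.

By (3) and (8), the sampling error for a batch of size $N$ is $\tilde O(\sqrt{d\beta(u)/N})$. The output of Procedure 2 is therefore within distance

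$$d^{-c}+\tilde O\Big(\sqrt{d/(N\beta(u))}\Big)\le L^{-C_1}$$

of $a_j$. Since $J\ge c\theta^{1+v}$, part (a) applies. $\square$

**Proof of Theorem 4:** We show that every accepted point is within distance $\eta$ of a column, and that every column has an accepted point near it. Incoherence then implies that the retained points form an $\eta$-warm start, up to permutation.

*First case.* Put $\beta_*=\theta T(v+1)\ge\theta^{1+v}L^{-C}$. If $u$ is within $1/L$ of a column, (15) gives $\beta(u)\ge(1-o(1))\beta_*$.

Suppose instead that $c_l^2<1-\eta^2$ for all $l$. At most one $l$ has $c_l^2>2/3$. Distinguishing zero, one and several activations in $\Omega$, we get

$$\beta(u)\le C\big[T(v)+\theta T(v+1-\eta^2)+\theta|\Omega|\,T(v+\tfrac23)+\theta^2|\Omega|^2\,T(v+1)\big]=o(\beta_*).$$

Here we used (16) and $L\eta^2\to\infty$.

The net has at most $(3L)^d$ points. By Chernoff's inequality, a point of either kind is misclassified with probability at most $e^{-cN\beta_*}$, so a union bound applies. Since $\theta^{-\eta^2}=L^{O(1)}$, Theorem 3(b) finishes this case.

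*Second case.* We have

$$\kappa_q(\langle u,x\rangle)=\kappa_q(H)\sum_lc_l^q,\qquad\kappa_q(H)=\theta(m_q+o(1)).$$

By (8) and Hoeffding's inequality, the first $q$ moments are estimated within $\tilde O(\sqrt{d/N})$ at all $e^{O(dL)}$ net points. So $\sum_lc_l^q$ is estimated within $\tilde O(\theta^{-1}\sqrt{d/N})\le\eta^2/4$.

A point within $1/d$ of a column is then accepted. By (7), every accepted point has $\max_lc_l^2\ge1-\eta^2$. Since $J\ge c\theta^2$, Theorem 3(a) applies. $\square$

## C Proof of the Fisher Information Formula

Here $\zeta>0$ and $A$ is random. Let $h'$ be a fresh draw from the posterior of $h$ given $(x,A)$, and put $z'=x-Ah'$. Then $(h,z)$ and $(h',z')$ are conditionally i.i.d. given $(x,A)$.

### C.1 Overlap of two posterior samples

**Claim 2.** *With probability at least $1-e^{-d^c}$, the following hold up to errors $O(d^{-c})$:*

$$\frac{\|x\|^2}d=v,\qquad\frac{\|z\|^2}d=\frac{\|z'\|^2}d=\frac{\langle x,z\rangle}d=\frac{\langle x,z'\rangle}d=\zeta^2,\qquad\frac{\langle z,z'\rangle}d=\frac{\zeta^4}v .$$

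*The same is true for the model with its first column deleted.*

**Proof:** The proof is the same for both models. Multiply the columns of $A$ by independent radii $r_j$ with $dr_j^2\sim\chi_d^2$. The resulting matrix $\tilde A$ has i.i.d. $N(0,1/d)$ entries.

Let $M^2=c_0L$, with $c_0$ chosen below. With probability at least $1-e^{-d^c}$, both $(h,z)$ and $(h',z')$ satisfy

$$\big|\|h\|^2-s\big|\le d^{3/4},\qquad\sum_jh_j^2\mathbf 1\{|h_j|>M\}\le d^{1-c},\tag{17}$$

$$\|(\tilde A-A)h\|\le d^{1/4},\qquad\|z\|\le2\zeta\sqrt d.\tag{18}$$

Indeed, (17) follows from Bernstein's inequality and subgaussianity. For (18), we have $\max_j|r_j-1|\le d^{-1/3}$ with the required probability. Given $h$ and the radii, (5) and a net argument give $\|(\tilde A-A)h\|\le Cd^{-1/3}\|h\|$ with probability at least $1-e^{-d}$.

Since $\tilde Ah$ is Gaussian given $h$, all assertions except the last follow.

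For the last, let $f_*$ be the density of $N(0,vI_d)$. We have

$$\Pr\big[f_A(x)<e^{-\sqrt d}f_*(x)\big]\le e^{-\sqrt d}.$$

Relative to two independent prior draws and Lebesgue measure, the joint density of $(h,h',x)$ given $A$ is

$$\frac1{f_A(x)}\prod_{i=1}^d\phi_{\zeta^2}(z_i)\,\phi_{\zeta^2}(z_i').$$

Let $\mathcal B_\pm$ be the event that both draws satisfy (17) and (18), and that $\pm(\langle z,z'\rangle-d\zeta^4/v)>\delta d$. On this event, replacing $A$ by $\tilde A$ in $z$ and $z'$ changes their squared norms and inner product by $O(d^{3/4})$.

Replace $f_A$ by its lower bound, apply the exponential Markov inequality, and average over the independent rows of $\tilde A$. For small $t>0$, this gives

$$\Pr[\mathcal B_\pm]\le e^{-\sqrt d}+e^{Cd^{3/4}-t\delta d}\;\mathbb E\big[\mathbf 1_{(17)}\,\Phi(Q,\pm t)^d\big].\tag{19}$$

On the right, $h$ and $h'$ are independent prior draws, $Q$ is their Gram matrix divided by $d$, and

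$$\Phi(Q,t)=\mathbb E_{(\xi,\xi')\sim N(0,Q)}\int\frac{\phi_{\zeta^2}(y-\xi)\,\phi_{\zeta^2}(y-\xi')}{\phi_v(y)}\,e^{t[(y-\xi)(y-\xi')-\zeta^4/v]}\,dy .$$

Put $\alpha=s/d$. If $Q_{11}=Q_{22}=\alpha$ and $|Q_{12}|\le\alpha$, direct integration gives

$$\Phi(Q,0)=\frac v{v-Q_{12}}\le\frac v{\zeta^2}.$$

Write $(\xi,\xi')$ as $Q^{1/2}$ times a standard Gaussian vector. Then $\Phi$ is a three-dimensional Gaussian integral. It converges on this compact set of parameters, and hence on a uniform neighborhood of it. Its determinant is a polynomial in $Q$, $t$ and $1/v$, by the identity $\det(I+RXR)=\det(I+XR^2)$. So $\log\Phi$ has bounded first and second derivatives on that neighborhood.

At $(Q,t)=(\alpha I,0)$, the integrand defines a probability law. Under it, $y\sim N(0,v)$, and $y-\xi$ and $y-\xi'$ are conditionally independent with mean $\zeta^2y/v$. Thus $\Phi=1$ and $\partial_t\Phi=0$ at this point. Under (17), it follows that

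$$d\log\Phi(Q,\pm t)\le C\big(d^{3/4}+|\langle h,h'\rangle|+dt^2\big),$$

with $C$ independent of $c_0$.

Let $N_\cap\sim\mathrm{Binomial}(k,\theta^2)$ count the common activations. By (17) and Cauchy–Schwarz, $|\langle h,h'\rangle|\le M^2N_\cap+d^{1-c}$. Choosing $c_0=1/(2CK)$ gives

$$\mathbb Ee^{CM^2N_\cap}\le\exp\big(s\theta\,d^{Cc_0}\big)\le\exp(d^{1-c}).$$

The second term of (19) is therefore at most $\exp\big(d(d^{-c_1}+Ct^2-t\delta)\big)$ for some $c_1\in(0,1)$. Take $\delta=d^{-c_1/3}$ and $t=\delta/(2C)$. $\square$

### C.2 Removing one column

Write $a=a_1$ and $y=\langle a,x\rangle$. Let $\mathbb E_0$ denote expectation in the model with $h_1=0$. Let $\Lambda_t(x,A)$ be the likelihood ratio of $h_1=t$ against $h_1=0$.

**Claim 3.** *For $|t|\le L$ and every bounded function $m\ge0$ supported on $[-3L,3L]$,*

$$\mathbb E_0\Big[m(y)\Big(\frac{\Lambda_t}{\lambda_t(y)}-1\Big)^2\Big]\le d^{-c}\int m\phi_v+e^{-d^c}\|m\|_\infty .$$

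**Proof:** Put $w=z/\zeta^2-x/v$ and $\omega=1/\zeta^2-1/v$. Shifting the Gaussian noise gives

$$\Lambda_t=\mathbb E_0\big[e^{t\langle a,z\rangle/\zeta^2-t^2/(2\zeta^2)}\mid x,A\big],\qquad\frac{\Lambda_t}{\lambda_t(y)}=\mathbb E_0\big[e^{t\langle a,w\rangle-t^2\omega/2}\mid x,A\big].$$

Define $w'$ from a second posterior draw in this model. The quantity to be bounded equals

$$\mathbb E_0\Big[m(y)\big(e^{t\langle a,w\rangle-t^2\omega/2}-1\big)\big(e^{t\langle a,w'\rangle-t^2\omega/2}-1\big)\Big].\tag{20}$$

Here $a$ is independent of $(x,w,w')$. On the event of Claim 2, the Gram matrix of $(x,w,w')/\sqrt d$ is $\operatorname{diag}(v,\omega,\omega)+O(d^{-c})$. Fix such a triple.

The density of $y$ on $[-3L,3L]$ is $(1+\tilde O(d^{-c}))\phi_v$. Given $y$, the part of $a$ orthogonal to $x$ is uniform on a sphere of squared radius $1-\tilde O(1/d)$. Hence (5) gives, for $\xi\in\{w,w',w+w'\}$,

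$$\mathbb E_a\big[e^{t\langle a,\xi\rangle}\mid y\big]=\big(1+\tilde O(d^{-c})\big)\,e^{t^2\|\xi\|^2/(2d)} .$$

So each of the four terms in the expansion of (20) equals $(1+\tilde O(d^{-c}))\int m\phi_v$, up to its sign. Their main parts cancel.

On the exceptional event, use Hölder's inequality. Conditioning on $a$ and $h$ and applying (5) to the other columns gives

$$\mathbb E_0e^{4t\langle a,w\rangle}\le e^{CL^2}\,\mathbb Ee^{CL^2\|h\|^2/d}\le e^{\tilde O(1)},$$

and the same holds for $w'$. The exceptional event has probability at most $e^{-d^c}$, which absorbs this factor. $\square$

**Proof of Theorem 1:** Let $F(t)$ be either $t$ or $|t|$, and put $\bar F(y)=\mathbb E[F(H)\mid Y=y]$. Let $\mu$ be the law of $H$. Define

$$\Lambda=\int\Lambda_t\,d\mu(t),\qquad W=\int|\Lambda_t-\lambda_t(y)|\,d\mu(t),\qquad D=\mathbb E[F(h_1)\mid x,A]-\bar F(y).$$

Bayes' formula gives

$$D=\frac1\Lambda\int\big(F(t)-\bar F(y)\big)\big(\Lambda_t-\lambda_t(y)\big)\,d\mu(t).$$

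Hence $|D|\le2L\min\{1,W/\Lambda\}$. If $\Lambda<\lambda/2$, then $W\ge\lambda/2$. Treating this case and its complement separately, we obtain

$$\Lambda D^2\le8L^2W^2/\lambda .$$

Since $\Lambda_0=\lambda_0=1$, the inactive part of $\mu$ contributes nothing to $W$. By Cauchy–Schwarz,

$$\frac{W^2}\lambda\le\int\theta\,p(y)\lambda_t(y)\Big(\frac{\Lambda_t}{\lambda_t(y)}-1\Big)^2d\nu(t).$$

We have $\mathbb ED^2=\mathbb E_0[\Lambda D^2]$. Apply Claim 3 with $m=\theta p\lambda_t\mathbf 1_{[-3L,3L]}$, which is bounded by $e^{CL^2}$. By (11),

$$\iint\theta p\lambda_t\phi_v\,dy\,d\nu(t)=\mathbb Ep(Y)^2\le CJ .$$

Therefore $\mathbb E[D^2\mathbf 1\{|y|\le3L\}]\le d^{-c}J$.

In the full model, $y=h_1+\langle a,x_0\rangle$, where $x_0=x-h_1a$ is independent of $(a,h_1)$. By Claim 2, w.h.p. $\|x_0\|^2/d=v+O(d^{-c})$. Given such an $x_0$, the variable $\langle a,x_0\rangle$ lies in $[-2L,2L]$ w.h.p., and has density $(1+o(1))\phi_v$ there. It follows that

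$$\mathbb ED^2\le d^{-c}J,\qquad\mathbb E\bar F(y)^2=(1+o(1))\,\mathbb E\bar F(Y)^2 .$$

Taking $F(t)=t$ proves the first two assertions. In particular, $\mathbb E[h_1h_1']=(1+o(1))J$. Taking $F(t)=|t|$ and using $\bar F\le Lp$ gives $\mathbb E|h_1h_1'|\le CL^2J$.

Finally, $\nabla_{a_1}\log f_A(x)=\mathbb E[h_1z\mid x,A]/\zeta^2$. By Claim 2, up to a negligible term,

$$\mathbb E\|\nabla_{a_1}\log f_A(x)\|^2=\frac{\mathbb E[h_1h_1'\langle z,z'\rangle]}{\zeta^4}=\frac dv\,\mathbb E[h_1h_1']+O(d^{1-c})\,\mathbb E|h_1h_1'|=(1+o(1))\frac{dJ}v .\qquad\square$$
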